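# Stealing Discrete Training Records via Polynomially Many Digits of a Bounded, Randomly Regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Equation-solving attacks copy a logistic regression digit for digit. We ask how many digits it takes to obtain the training records, when there are far more records than weights.

We give a polynomial bound under three conditions. The features are small integers, as they are after binning. The model is an $\ell_2$-regularized optimum, computed to the required precision, with bounded norm relative to the data. The regularization strength is known, of polynomial magnitude, and drawn at random from an interval.

For every such training set, with high probability, polynomially many digits determine a signed average of each group of records that two gradient steps cannot tell apart, except for records those steps score as zero. In two models of noisy data the groups are single records, so every feature vector is revealed. Given a list of candidates that contains the records, the attack runs in polynomial time. Without a list, linearly many digits are necessary, so our results do not threaten large training sets at double precision. The main tool is a congruence for the Taylor coefficients of the regularization path.

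## 1 Introduction

Tramèr et al. [17] showed that a prediction API that returns confidence values gives away a logistic regression (LR) at one query per weight. They also examined what a stolen model says about its training data. Kernel LR stores training points among its parameters, and extraction exposes them. For plain LR on binned, one-hot-encoded features, as deployed by Amazon, the leakage they report consists of summary statistics.

Plain LR appears to have no room for more, since it has $d$ weights and may be trained on $n\gg d$ records. But a weight has many digits. The same paper observes that services report anything from 5 decimal places to 16 significant digits, and studies rounding as a defense for the model. We ask the corresponding question for the data: *how many digits of a stolen model give away its training records?*

The question is quantitative. Two training sets may have different optima that agree to a huge number of places. To exclude this, one must bound the order to which certain functions vanish along the regularization path. General bounds of this kind are exponential in the dimension [10]. We prove a polynomial bound by reducing the path modulo well-chosen primes.

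We show the following for integer features of norm at most $B$ and a known, random regularization strength.

- *Reconstruction from polynomially many digits.* For every training set, $\Gamma\cdot\mathrm{poly}(n,d,B)$ bits per weight reveal each record that has a unique identifier in the sense of Section 3. The factor $\Gamma$ is polynomial for norm-bounded models with at least inverse-polynomial regularization.
- *A polynomial-time attack given a candidate list.* The adversary need not know any label, or that any particular candidate was used.
- *Recovery of all feature vectors for noisy data*, including purely categorical data with at least $C\log^2 n$ features.
- *Leakage from one query.* If the records have distinct initial scores, one confidence value of polynomial length determines all distances between them.

| Adversary has | Data | Bits | Time | Learns |
|---|---|---|---|---|
| Weights | One noisy numeric feature | $\tilde O(\Gamma n^3d)$ | exponential | all feature vectors |
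| Weights | Noisy categorical features | $\Gamma\,\mathrm{poly}(n,d,B)$ | exponential | all feature vectors |
| Weights, $K$ candidates | Either | $\Gamma\,\mathrm{poly}(n,d,B,K)$ | polynomial in the bits | all feature vectors |
| One confidence value | One noisy numeric feature | $\Gamma\,\mathrm{poly}(n,d,B)$ | exponential | all distances |

**Table 1: Summary of the attacks.** Section 5 defines the noise models. Section 7 shows that, without a list, about $n/6$ bits per weight can be necessary.

The results are theoretical. They need far more precision than standard training software keeps, and we report no experiments.

## 2 Background

A data set $D$ has $n$ records $(x_i,y_i)$, where $x_i\in\mathbb Z^d$, $\|x_i\|\le B$ for an integer $B$, and $y_i=\pm1$. Norms are Euclidean. The first coordinate of each $x_i$ is $1$, so the intercept is an ordinary, regularized weight.

We scale the weights so that the confidence value is
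$$f(x)=\frac1{1+e^{-2w\cdot x}}=\frac{1+\tanh(w\cdot x)}2 .$$

**Training.** The trained model minimizes $\sum_i\log(1+e^{-2y_iw\cdot x_i})+\frac\lambda2\|w\|^2$. It is the unique real solution of
$$\lambda w=R(w),\qquad R(\xi)=\mu-\sum_i x_i\tanh(\xi\cdot x_i),\qquad \mu=\sum_i y_ix_i. \tag{1}$$
We write $w(t)$ for the solution with $\lambda=1/t$. Comparing the objectives for two values of $\lambda$ shows that $\|w(t)\|$ is nondecreasing in $t$.

The labels enter (1) only through $\mu$. No attack can distinguish two labelings with the same $\mu$, so our target is the feature vectors.

## 3 Record Extraction Attacks

**Threat model.** The data set is fixed, and then $\lambda$ is drawn uniformly from $[\lambda_0,2\lambda_0]$. The adversary receives $w$ and $\lambda$, with arbitrary errors of at most $2^{-b}$ per coordinate. It may also have a *candidate list*, fixed before $\lambda$ is drawn: a set $X$ of $K$ integer vectors of norm at most $B$ that contains every $x_i$. Examples are a population registry and the set of all completions of partly known records.

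Put $A=nB^2$ and $\kappa=A/\lambda_0$. Enlarging $B$ if necessary, we assume $\kappa\ge1$. Let $U$ be an upper bound on $B\|w(1/\lambda_0)\|$. The adversary knows $n,B,\lambda_0$ and $U$. Our bounds contain the factor
$$\Gamma=(2\kappa)^{C(1+U)},$$
where $C$ is a sufficiently large absolute constant.

Comparing the objective with its value at zero shows that $U=\sqrt{2\kappa}$ is always valid. So $\Gamma$ is constant when $\kappa$ is. This is the case of a fixed regularizer applied to the average loss on data scaled into the unit ball. More generally, $\Gamma$ is polynomial when $U$ is constant and $\kappa$ is polynomial.

**Obtaining the digits.** Let $e_1,\dots,e_d$ be the unit vectors. The queries $e_1$ and $e_1+e_l$ for $l\ge2$, answered to $b+O(1+U)$ bits, give $b$ bits of every weight. For one-hot features, these are the incomplete queries of [17]. Section 7 treats rounded answers.

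**What is recovered.** Gradient descent from zero first moves in the direction $\mu$. We call the integer $a(x)=\mu\cdot x$ the *initial score* of $x$. Along this line,
$$R(s\mu)=\mu-\sum_{a\ge1}S_a\tanh(as),\qquad S_a=\sum_{a(x_i)=a}x_i-\sum_{a(x_i)=-a}x_i .$$
So one gradient step stays in $V_1=\mathrm{span}(\mu)$, and two steps stay in $V_2=\mathrm{span}(\mu,S_1,S_2,\dots)$.

**Definition 1 (Identifiers and profiles).** For $r\in\{1,2\}$, let $\mathrm{id}_r(x)$ be the orthogonal projection of $x$ onto $V_r$. The *$r$-profile* of $D$ consists of $\mu$ and the sums
$$\Sigma_e=\sum_{\mathrm{id}_r(x_i)=e}x_i-\sum_{\mathrm{id}_r(x_i)=-e}x_i\qquad(e\ne0).$$
Record $i$ is *$r$-exposed* if $\mathrm{id}_r(x_i)\neq0$ and every $x_j$ with $\mathrm{id}_r(x_j)=\pm\mathrm{id}_r(x_i)$ equals $x_i$.

If $n_e$ records have identifier $\pm e$, then $\mathrm{id}_r(\Sigma_e)=n_ee$. The profile therefore gives the size and signed average of each group with a nonzero identifier. For an exposed record this average is $\pm x_i$, and the first coordinate fixes the sign. Thus *the profile reveals every exposed feature vector, with its multiplicity.*

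## 4 Extraction with High-Precision Weights

### 4.1 Equation-Solving over the Integers

Once $w$ is known, (1) is linear in $\mu$ and in the multiplicities of the candidates. For an integer vector $\nu=(\mu',(n'_x)_{x\in X})$, put
$$R_\nu(\xi)=\mu'-\sum_{x\in X}n'_x\,x\tanh(\xi\cdot x).$$
The true vector $\nu^*$ satisfies $R_{\nu^*}(w)=\lambda w$. These are only $d$ equations in $K+d$ unknowns, but the unknowns are integers.

**Algorithm 1: The lattice attack.**

1. Compute a rational matrix $\mathsf R$ and a rational vector $\mathsf y$ with $\mathsf R\nu\approx R_\nu(w)$ and $\mathsf y\approx\lambda w$.
2. For a large integer $Q$, run Babai's algorithm on the lattice $\{(\nu,Q\mathsf R\nu):\nu\in\mathbb Z^{K+d}\}$ with target $(0,Q\mathsf y)$.
3. Treat the resulting $\nu$ as a data set, allowing negative multiplicities, and output its $r$-profile.

**Theorem 2.** Fix any data set, $r\in\{1,2\}$ and $0<\delta\le1/2$. In the threat model of Section 3, each of the following holds with probability at least $1-\delta$ over $\lambda$.

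(a) Without a list, exhaustive search recovers the $r$-profile. It suffices to have $b=\tilde O(\Gamma n^3d)$ for $r=1$, and $b=\Gamma\,\mathrm{poly}(n,d,B,\log\frac1\delta)$ for $r=2$.

(b) With a list of $K$ candidates, Algorithm 1 recovers the $r$-profile in time $\mathrm{poly}(b,K,d)$. It suffices to have $b=\tilde O(\Gamma(K+d)^4)$ for $r=1$, and $b=\Gamma\,\mathrm{poly}(n,d,B,K,\log\frac1\delta)$ for $r=2$.

Here $\tilde O$ hides factors polylogarithmic in $n,d,B,K$ and $1/\delta$. We analyze both attacks in Appendix C.

### 4.2 Ruling Out Near-Solutions

We must show that a vector $\nu$ with the wrong profile cannot almost satisfy the equations. A *form* over $X$ is a function
$$G(\xi)=c_0+\sum_{x\in X}c_x\tanh(\xi\cdot x)$$
with integer coefficients. Its *height* is $|c_0|+\sum_x|c_x|$. Each coordinate of $R_\nu-R_{\nu^*}$ is a form. If the profiles differ, one of these forms is not identically zero on $V_r$.

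The next theorem is our main technical result. Neither it nor Theorem 4 uses the constant first coordinate.

**Theorem 3 (Order of vanishing).** Let $G$ be a form of height at most $H$ that is not identically zero on $V_r$. Then $g(t)=G(w(t))$ extends analytically to $t=0$, and its derivatives there are integers. Moreover, $g^{(k)}(0)\ne0$ for some $k\le M_r$, where
$$M_1=O\big(K^2\log(2KA)+K\log H\big),\qquad M_2=\mathrm{poly}(K,A,\log H).$$

The path $w(t)$ is curved, and its Taylor coefficients mix all the records. Modulo a prime, however, some of them agree with those along a straight line. For every odd prime $p$,
$$g^{(jp)}(0)\equiv \frac{d^j}{ds^j}G(s\mu)\Big|_{s=0}\pmod p .$$
On the line, a Vandermonde argument applies. A second prime takes us from $V_1$ to $V_2$. The proof is in Appendix A.

Analytic continuation carries this information from $t=0$ to the values used in training (Appendix B).

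**Theorem 4 (Small values).** For $G$ as in Theorem 3, put $L=M_r\log(160AM_r)+\log H$. For $0<\epsilon\le1/2$,
$$\Pr_\lambda\big[\,|G(w)|<\epsilon^{\Gamma L}\,\big]\le\epsilon .$$

## 5 Which Records Are Exposed?

In both case studies the labels are arbitrary and fixed. The proofs are in Appendix D.

### 5.1 Case Study 1: A Numeric Feature

**Proposition 5.** Suppose that one coordinate is drawn independently for each record, uniformly from a set of at least $2n^2/\delta$ integers that may depend on the record. Let all other coordinates be fixed. With probability at least $1-\delta$, the numbers $|a(x_i)|$ are distinct and nonzero. In particular, all records are 1-exposed.

So $O(\log n)$ random low-order bits in one column expose all the other columns.

### 5.2 Case Study 2: Binned and Categorical Features

With one-hot features, the initial scores lie in a short range and may collide often. The second identifier resolves these collisions.

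**Proposition 6.** Let each record consist of the constant coordinate and $d_0$ one-hot-encoded features. Suppose that the $nd_0$ feature values are independent, not necessarily identically distributed, and that each takes each of its first two categories with probability at least $\gamma$.

Put $k=\lceil\log_2(2n^2/\delta)\rceil$. If $n\ge2k+4$ and $d_0\ge C_\gamma k^2$, where $C_\gamma$ depends only on $\gamma$, then all records are 2-exposed with probability at least $1-\delta$.

This covers an arbitrary table with a bounded number of bins per feature, after each entry is resampled uniformly with a small constant probability. For bounded $\kappa$, Theorem 2 then recovers all $n$ feature vectors from $O(\log^2n)$ weights of $\mathrm{poly}(n)$ bits each.

## 6 Extraction Given One Query Only

Consider the query in which every feature is missing. If missing features are encoded as zeros, as in the Amazon service studied in [17], the answer is $f(e_1)$.

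**Theorem 7.** Suppose that the numbers $|a(x_i)|$ are distinct and nonzero. For some $b=\Gamma\,\mathrm{poly}(n,d,B,\log\frac1\delta)$, the following holds with probability at least $1-\delta$ over $\lambda$.

Let $D'$ be any data set with the same parameters $n,d,B,U$, and let $f'$ be its model for the same $\lambda$. If $|f(e_1)-f'(e_1)|\le2^{-b}$, then after reordering $D'$ we have $x_i\cdot x_j=x'_i\cdot x'_j$ for all $i,j$.

Thus one confidence value determines the feature vectors up to an orthogonal map that fixes $e_1$. This is best possible, because such a map does not change $f(e_1)$. The proof is in Appendix C.

## 7 Countermeasures

**Rounding confidences.** This does not help if the service computes at full precision and accepts arbitrary real vectors. Rounded to one decimal, its answer still tells whether $w\cdot x\ge c$, where $c=\operatorname{artanh}(0.1)$. The query $(c/\alpha)e_l$ therefore compares $w_l$ with any chosen $\alpha\ne0$. Binary search gives $b$ bits of all weights in $O(d(b+\log(2+U)))$ queries.

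**Rounding weights.** This does prevent full reconstruction of large random data sets. Let the records have $d_0\ge2\log_2n$ uniform binary features, one-hot encoded, so that $d\le3d_0$. Any given multiset of feature vectors has probability at most $n^n2^{-nd_0}\le2^{-nd_0/2}$. Weights rounded to multiples of $2^{-b}$ take at most $(2^{b+2}\sqrt{2\kappa})^d$ values. An adversary without a list who recovers the multiset with probability $1/2$ therefore needs
$$b\ge n/6-O(\log2\kappa).$$
For bounded $\kappa$ and the uniform case of Proposition 6, the number of bits required is thus between linear and polynomial.

**Changing the loss.** Ridge regression depends on the data only through $\mu$ and $\sum_ix_ix_i^\top$. At any precision, it reveals $O(d^2\log(2nB))$ bits. The leakage studied here comes from the nonlinearity of the logistic link.

**Differential privacy.** Secret noise added to the weights or the objective [9] invalidates (1), and differential privacy provably limits reconstruction [6].

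## 8 Related Work

Our starting point is the equation-solving attack of Tramèr et al. [17], together with their discussions of training-data leakage and rounding.

The closest reconstruction result we know in the literature is due to Balle, Cherubin and Hayes [6]. They use the stationarity equation to recover one record from a generalized linear model when all other records are known. We use the same equation with no known record. Kasiviswanathan, Rudelson and Smith [13] recover a sensitive attribute from many released regression coefficients, given the other attributes. Aggarwal et al. [1] read labels from a high-precision log-loss, using predictions that the adversary chooses.

For neural networks, Haim et al. [12] reconstruct training points empirically. Refael et al. [16] show that the equations behind that attack have many solutions in the absence of prior knowledge. In our setting the prior knowledge is integrality.

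Whether functions such as $G(w(t))$ vanish identically is a qualitative question, for which Ax's theorem [2] is the standard tool. Our claims concern precision and running time, about which that theorem says nothing. General multiplicity estimates, such as Gabrielov's [10], apply much more widely than Theorem 3 but are exponential in the dimension.

Our congruence is of the Kummer type that Carlitz [8] studied for series in one variable, and its proof uses the classical device of taking the $p$-th power of a derivation. The Hessian comparison in Appendix B follows Bach's self-concordance analysis [5]. Lattice reduction [4, 14] has been used before to recover integer unknowns from few precise measurements, for example by Gamarnik and Zadik [11]. The two rounds of identifiers resemble the canonical labeling of random graphs by Babai, Erdős and Selkow [3].

## 9 Conclusion

Under the conditions of Section 3, with $\Gamma$ polynomial, a stolen logistic regression reveals noisy discrete feature vectors at polynomial precision. Given a candidate list, it does so in polynomial time.

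We do not know whether the list can be dropped while keeping polynomial time, or whether the exponential dependence on $U$ is necessary. Our proofs also do not cover a prescribed value such as $\lambda=1$, or an unregularized intercept.

## A The Order of Vanishing

### A.1 Preliminaries

**Lemma 8.** Let $V$ be a subspace, let $\pi$ be the orthogonal projection onto it, and let $G$ be a form.

(a) $G$ vanishes on $V$ if and only if $c_0=0$ and $\sum_{\pi x=e}c_x=\sum_{\pi x=-e}c_x$ for every $e\neq0$.

(b) If $s\mapsto G(sv)$ is not identically zero, then it has a nonzero derivative of order less than $2K$ at $s=0$.

*Proof.* On a line, merge terms to write $G(sv)=c_0+\sum_{i=1}^m c'_i\tanh(\beta_is)$, with $m\le K$ and distinct $\beta_i>0$. All odd derivatives of $\tanh$ at $0$ are nonzero. So if the derivatives of order less than $2K$ vanish, then $c_0=0$ and $\sum_i c'_i\beta_i^{2j+1}=0$ for all $j<m$. By Vandermonde, every $c'_i$ is zero. This proves (b), and also (a) for lines.

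For general $V$, choose $v\in V$ orthogonal to none of the nonzero vectors $\pi x$ and $\pi x\pm\pi x'$, and restrict to the line through $v$. ∎

We use repeatedly that $|\tanh u|\le1$ when $|\mathrm{Im}\,u|\le\pi/4$.

**A larger family of solutions.** Take complex $t,\xi$ with $|t|\le1/(8A)$ and $\|\xi\|\le1/(4B)$. On the complex ball $\|W\|\le1/(2B)$ we have $\|R\|\le2nB$ and $\|R'\|\le2A$. So $W\mapsto\xi+tR(W)$ is a contraction of that ball. Its fixed point $W(t,\xi)$ is holomorphic, and $W(t,0)=w(t)$ for real $t>0$.

Put $F(t,\xi)=G(W(t,\xi))$ and $F_k(\xi)=\partial_t^kF(0,\xi)$. Then $|F|\le H$, $F_0=G$ and $g^{(k)}(0)=F_k(0)$. Write $\partial_\mu$ for the derivative in the direction $\mu$. Since $\|\mu\|\le nB$, Cauchy's estimate gives
$$|\partial_\mu^jF_k(0)|\le H\,j!\,k!\,(8A)^{j+k}. \tag{2}$$

### A.2 The Congruence

Let $\mathcal P=\mathbb Z[\theta_x:x\in X]$, with the commuting derivations defined by $\partial_l\theta_x=x_l(1-\theta_x^2)$. Here $x_l$ is the $l$-th coordinate of $x$. The substitution $\theta_x=\tanh(\xi\cdot x)$ turns $\partial_l$ into $\partial/\partial\xi_l$. We regard $G$ and the coordinates $R_l$ as elements of $\mathcal P$ of degree at most one.

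For a polynomial $P=\sum P_{k,\alpha}Y^kZ^\alpha$ in $\mathcal P[Y,Z_1,\dots,Z_d]$ and a sequence $\Psi=(\Psi_k)_{k\ge0}$ in $\mathcal P$, define
$$\langle P,\Psi\rangle=\sum P_{k,\alpha}\,\partial^\alpha\Psi_k .$$
Put $\Lambda=Y-\sum_lR_lZ_l$. Then $\langle\Lambda^m,\Psi\rangle$ equals $\Psi_m$ plus terms linear in $\Psi_0,\dots,\Psi_{m-1}$. So the conditions
$$\Phi_0=G,\qquad\langle\Lambda^m,\Phi\rangle=0\quad(m\ge1) \tag{3}$$
define a sequence in $\mathcal P$. By induction, $\deg\Phi_m\le2m+1$.

Near the origin, $F(t,\xi-tR(\xi))=G(\xi)$. Differentiating this $m$ times in $t$ at $t=0$ shows that the functions $F_k$ satisfy (3). Hence $F_k$ is $\Phi_k$ evaluated at $\theta_x=\tanh(\xi\cdot x)$. In particular, every $\partial_\mu^jF_k(0)$ is an integer.

**Lemma 9.** For every odd prime $p$ and all $j,k\ge0$,
$$\Phi_{k+jp}\equiv\Big(\sum_lR_l^{\,p}\,\partial_l\Big)^j\Phi_k\pmod p .$$
Modulo $p$, the coefficients $R_l^{\,p}$ are constants for all the derivations.

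*Proof.* We work modulo $p$. Derivations annihilate $p$-th powers, which gives the last statement.

Next we show that $\partial_l^p=\partial_l$. The elements $u_x=(1+\theta_x)/(1-\theta_x)$ generate the fraction field of $\mathcal P/p\mathcal P$, and $\partial_lu_x=2x_lu_x$. By the Leibniz rule, $\partial_l^p$ is a derivation. By Fermat's little theorem, it agrees with $\partial_l$ on every $u_x$. So the two are equal.

Now put $\Psi_k=\Phi_{k+p}-\sum_lR_l^p\partial_l\Phi_k$. Since $\Lambda^p=Y^p-\sum_lR_l^pZ_l^p$, these two facts and (3) give
$$\langle\Lambda^m,\Psi\rangle=\langle\Lambda^{m+p},\Phi\rangle=0\qquad\text{for all }m\ge0 .$$
By induction on $m$, every $\Psi_m$ is zero. This is the case $j=1$, and iteration gives the rest. ∎

At $\theta=0$ we have $R_l^p=\mu_l^p\equiv\mu_l$. Therefore
$$g^{(k+jp)}(0)\equiv\partial_\mu^jF_k(0)\pmod p. \tag{4}$$

For example, let $w=t(1-\tanh w)$ and $g=\tanh w$. The first five derivatives of $g$ at zero are $1,-2,4,8,-264$. As (4) predicts, $4\equiv1\pmod3$ and $-264\equiv1\pmod5$.

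### A.3 Proof of Theorem 3

By Chebyshev's estimates, for every nonzero integer $I$ and every $N\ge2$ there is a prime $p\nmid I$ with $N<p=O(N+\log|I|)$. Combining this with (2) and (4) gives:

> (∗) If $\partial_\mu^jF_k(0)\ne0$, then $g^{(k+jp)}(0)\ne0$ for some prime $p=O\big(m\log(2mA)+\log H\big)$, where $m=j+k+1$.

**The case $r=1$.** Lemma 8(b) gives $j<2K$ with $\partial_\mu^jF_0(0)\ne0$. Apply (∗).

**The case $r=2$.** We will find a polynomially bounded $k$ for which $F_k$ is not identically zero on the line through $\mu$.

Put $z=e^{2s}$. For $P\in\mathcal P$, let $P(z)$ denote its value at $\xi=s\mu$, obtained by substituting $\theta_x=(z^{a(x)}-1)/(z^{a(x)}+1)$. Let
$$\Delta(z)=\prod_{x\in X}\big(z^{|a(x)|}+1\big),\qquad N=KA.$$
Since $|a(x)|\le A$, if $\deg P\le m$ then $\Delta(z)^mP(z)$ is an integer polynomial of degree at most $mN$.

*Step 1: a good direction.* Consider the at most $K^2$ vectors $x$ and $x\pm x'$, over elements and unordered pairs of $X$. Let $u$ be one that is not orthogonal to $V_2$. By Lemma 8(a) and the definition of $V_2$, the function $u\cdot R(z)$ is not identically zero. So it has at most $N$ positive zeros.

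Hence there is an integer $1\le\zeta\le K^2N+1$ such that $v=R(\zeta)\in V_2$ is orthogonal to none of these $u$. Projection onto $v$ then groups the candidates exactly as $\mathrm{id}_2$ does. By Lemma 8, $\partial_v^jG(0)\ne0$ for some $j<2K$. If $j=0$, then $g(0)\ne0$ and we are done. Assume $j\ge1$.

*Step 2: the first prime.* Write $\tanh^{(j)}=h_j(\tanh)$, where $h_j$ is an integer polynomial of degree $j+1$. Define
$$E(z,z')=\Delta(z)^{j+1}\Delta(z')^j\sum_{x\in X}c_x\,\big(R(z')\cdot x\big)^j\,h_j(\theta_x(z))\ \in\mathbb Z[z,z'].$$
Its degree in $z$ is at most $2KN$. The integer
$$E(1,\zeta)=2^{K(j+1)}\Delta(\zeta)^j\,\partial_v^jG(0)$$
is nonzero. Since $|v\cdot x|\le2A$, it has $\mathrm{poly}(K,A,\log H)$ bits.

Choose a prime $q>2KN$ of polynomial size that does not divide it. Then $E$ is nonzero modulo $q$. Its degree in $z$ is less than $q$, so substituting $z'=z^q$ merges no monomials. Thus $E(z,z^q)\ne0$ in $\mathbb F_q[z]$.

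Since $\Delta(1)=2^K$, all our rational functions can be reduced modulo $q$. In $\mathbb F_q(z)$ we have $R_l(z)^q=R_l(z^q)$. Lemma 9, applied to $\Phi_0=G$, now gives
$$\Delta(z)^{j+1}\Delta(z^q)^j\,\Phi_{jq}(z)=E(z,z^q)\ne0\quad\text{in }\mathbb F_q(z).$$
So for $k=jq$, the rational function $\Phi_k(z)$ is nonzero over $\mathbb Q$.

*Step 3: the second prime.* The nonzero polynomial $\Delta(z)^{2k+1}\Phi_k(z)$ has degree at most $(2k+1)N$, which bounds its order of vanishing at $z=1$. Hence $\partial_\mu^{j'}F_k(0)\ne0$ for some $j'\le(2k+1)N$. Applying (∗) completes the proof. ∎

## B Small Values

Put $T=1/\lambda_0$.

**Lemma 10.** For $0<t_1\le T$, the path $w$ extends holomorphically to the disc $|t-t_1|\le t_1/(40(1+U))$. On this disc, $B\|w(t)-w(t_1)\|\le1/10$, and so $|g|\le H$.

*Proof.* Write $\bar w=w(t_1)$ and $t_1/t=1+\eta$, so that $|\eta|\le1/(39(1+U))$. Put
$$J=I+t_1\sum_i\mathrm{sech}^2(\bar w\cdot x_i)\,x_ix_i^\top,\qquad\|v\|_J^2=v^*Jv\ge\|v\|^2 .$$
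The vector $\bar w+v$ solves (1) exactly when $v$ is a fixed point of
$$\mathcal T(v)=v-J^{-1}\big[(1+\eta)(\bar w+v)-t_1R(\bar w+v)\big].$$

Consider the complex ball $\|v\|_J\le1/(10B)$. The logarithmic derivative of $\mathrm{sech}^2$ is $-2\tanh$. So on this ball,
$$\mathrm{sech}^2((\bar w+v)\cdot x_i)=(1+\eta_i)\,\mathrm{sech}^2(\bar w\cdot x_i),\qquad|\eta_i|\le e^{1/5}-1<\tfrac14 .$$
It follows that
$$\mathcal T'(v)=-J^{-1}\Big[\eta I+t_1\sum_i\eta_i\,\mathrm{sech}^2(\bar w\cdot x_i)\,x_ix_i^\top\Big].$$
By Cauchy–Schwarz, this operator has $J$-norm at most $1/4$. Also $\|\mathcal T(0)\|_J\le|\eta|\,\|\bar w\|\le1/(39B)$.

So $\mathcal T$ is a contraction of the ball, and its fixed point is holomorphic in $t$. For real $t$ the fixed point is real, and therefore equals $w(t)-\bar w$. ∎

We use Cartan's estimate [15, Ch. I, Thm. 11]. If $h$ is holomorphic on $|t|\le2e\rho$, $h(0)=1$ and $0<\eta\le3e/2$, then
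$$\log|h(t)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|u|\le2e\rho}|h(u)|$$
for $|t|\le\rho$, outside discs whose radii sum to at most $4\eta\rho$. Normalizing $h$ and replacing $\eta$ by $\eta/4$ gives:

> (†) Let $h$ be holomorphic with $|h|\le1$ on the disc of radius $6\rho$ about $t_*$, and let $|h(t_*)|\ge e^{-\ell}$. For $\eta\le1/10$, we have $|h|\ge\eta^{4\ell}$ at all real points within $\rho$ of $t_*$, except on a set of length at most $2\eta\rho$.

**Proof of Theorem 4.** Let $h=g/H$ and $\tau=1/(160A)$. By Appendix A.1, $|h|\le1$ on $|t|\le20\tau$. By Theorem 3, $|g^{(k)}(0)|\ge1$ for some $k\le M_r$. Cauchy's estimate then gives a point $t_*$ with $|t_*|=\tau$ and
$$|h(t_*)|\ge\frac{\tau^k}{k!\,H}\ge e^{-L}.$$
Apply (†) with $\rho=3\tau$ and $\eta=1/10$. This yields a real $t_1\in[\tau,2\tau]$ with $|h(t_1)|\ge e^{-10L}$.

Suppose that $t_i\le T$ and $|h(t_i)|\ge e^{-10^iL}$. Put $\rho_i=t_i/(240(1+U))$. Lemma 10 and (†) give a point $t_{i+1}\in[t_i+\rho_i/2,\,t_i+\rho_i]$ with $|h(t_{i+1})|\ge e^{-10^{i+1}L}$.

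Let $m$ be the last index with $t_m\le T$. Since $T/\tau=160\kappa$, we have $m=O((1+U)\log2\kappa)$. The intervals $[t_i,t_i+\rho_i]$ for $i\le m$ cover $[T/2,T]$, and $\sum_i\rho_i\le2t_{m+1}\le3T$.

Apply (†) again at each $t_i$, now with $\eta=\epsilon/24\ge\epsilon^6$. On $[T/2,T]$, outside a set of length at most $\epsilon T/4$, we get
$$|g|\ge|h|\ge\epsilon^{24\cdot10^mL}\ge\epsilon^{\Gamma L}.$$
The variable $t=1/\lambda$ lies in $[T/2,T]$ and has density at most $4/T$. ∎

## C Analysis of the Attacks

Call a form *trivial* if it vanishes on $V_r$. Fix a family of at most $\mathcal N$ forms, each of height at most $H$ and over a list of size at most $K$. Put
$$\beta=(\delta/\mathcal N)^{\Gamma L}.$$
By Theorem 4 and a union bound, with probability at least $1-\delta$ every nontrivial form in the family satisfies $|G(w)|\ge\beta$. We assume this event for each family below.

Suppose that all coordinates of $R_\nu-R_{\nu^*}$ are trivial. By Lemma 8(a) on $V_1$, the vector $\nu$ gives the correct $\mu$ and $S_a$, and hence the correct $V_r$. By Lemma 8(a) on $V_r$, it gives the correct $r$-profile.

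**Exhaustive search (Theorem 2(a)).** For each data set $D'$ with $n$ records, take the $d$ coordinates of $R_{D'}-R_D$. They are forms over the records of $D$ and $D'$. Thus
$$K\le2n,\qquad H\le4nB,\qquad\mathcal N\le d\big(2(2B+1)^d\big)^n .$$
With $b=\log_2(1/\beta)+O(\log(2ndB(1+U)))$, the adversary can evaluate $\|R_{D'}(w)-\lambda w\|$ to within $\beta/4$. It selects any $D'$ whose computed value is below $\beta/2$.

The true data set qualifies. Any qualifying $D'$ has $\|R_{D'}(w)-R_D(w)\|<\beta$, and so has the correct profile. For $r=1$ we have $L=\tilde O(n^2)$ and $\log\mathcal N=\tilde O(nd)$. For $r=2$ both are polynomial. ∎

**Correctness of Algorithm 1 (Theorem 2(b)).** Put $m=K+d$. On a rational lattice of rank $m$, Babai's algorithm runs in polynomial time and returns a point whose distance to the target is at most $2^{m/2}$ times the minimum [4].

We have $\|\nu^*\|\le2nB$. Put $N_0=2^m(2nB+1)$. The family consists of the coordinates of $R_\nu-R_{\nu^*}$ for all integer $\nu$ with $\|\nu\|\le N_0$. So we may take $H=2N_0Bm$ and $\mathcal N=d(2N_0+1)^m$.

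Let $Q$ be an integer between $(N_0+2)/\beta$ and twice that value. With $b=O(\log(QN_0mB(1+U)))$, the adversary can compute $\mathsf R$ and $\mathsf y$ such that
$$Q\,\big\|(\mathsf R\nu-\mathsf y)-(R_\nu(w)-\lambda w)\big\|\le1\qquad\text{whenever }\|\nu\|\le N_0 .$$
The lattice point of $\nu^*$ is then within $2nB+1$ of the target, so the returned point is within $N_0$. Its vector $\nu$ satisfies $\|\nu\|\le N_0$ and
$$\|R_\nu(w)-R_{\nu^*}(w)\|\le(N_0+1)/Q<\beta .$$
Hence $\nu$ has the correct profile.

**Complexity.** We have $\log\mathcal N=\tilde O(m^2)$. For $r=1$, also $L=\tilde O(m^2)$, which gives $b=\tilde O(\Gamma m^4)$. For $r=2$, $L$ is polynomial in $n,d,B,K$. The lattice has entries of $O(b)$ bits, and the last step is rational linear algebra. ∎

**One query (Theorem 7).** For each $D'$, form the joint data set in $\mathbb Z^{2d}$ with records $((x_i,0),y_i)$ and $((0,x'_i),y'_i)$. Its model is $(w,w')$. Its parameters $\kappa$ and $U$ are at most doubled, which only changes the constant in $\Gamma$.

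Let $G$ be coordinate $1$ minus coordinate $d+1$ of the joint map $R$. This form has height at most $4n$, and $G(w,w')=\lambda(w_1-w'_1)$. Take the family of all these forms, each with its own joint data set, and $r=2$. Since
$$|w_1-w_1'|\le2\cosh^2(U)\,|f(e_1)-f'(e_1)|,$$
agreement to $b$ bits, for $b$ as stated, forces $G$ to vanish on the joint space $V_2$.

Write $a_i=\mu\cdot x_i$ and $a'_i=\mu'\cdot x'_i$. On the line through $(\mu,\mu')$ we obtain
$$\sum_i\tanh(a_is)=\sum_i\tanh(a'_is).$$
The $n$ numbers $|a_i|$ are distinct and nonzero. So by Lemma 8(a), we may reorder $D'$ to have $a'_i=a_i$. The joint sums are then $S_{|a_j|}=\pm(x_j,x'_j)$, so $V_2$ contains every $(x_j,x'_j)$.

Now apply Lemma 8(a) on $V_2$. The term of $(x_i,0)$ must cancel against a record with the same identifier up to sign. The only candidate is $(0,x'_i)$, and the sign is positive because $a_i=a'_i\neq0$. Thus $(x_i,-x'_i)$ is orthogonal to $V_2$, which gives $x_i\cdot x_j=x'_i\cdot x'_j$. ∎

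## D Exposed Records

In both proofs, $v$ ranges over the $n^2$ vectors $x_i$ and $x_i\pm x_j$ with $i<j$. It suffices to show that none of them is orthogonal to $V_r$.

**Proof of Proposition 5.** Let $z_1,\dots,z_n$ be the random coordinates. Up to an additive constant, $\mu\cdot v$ equals $\sum_ly_lz_l$ multiplied by $z_i$ or by $z_i\pm z_j$. This is a nonzero quadratic polynomial. By the Schwartz–Zippel lemma, it vanishes with probability at most $\delta/n^2$. ∎

**Proof of Proposition 6.** Fix the indices and the sign that define $v$. We show that $\Pr[v\perp V_2]\le2\cdot2^{-k}$.

Write $[a]$ for the function $s\mapsto\tanh(as)$. The symbols $[1],[2],\dots$ are linearly independent, $[-a]=-[a]$, and $[0]=0$. If $v\perp V_2$, then
$$\sum_{l=1}^n(v\cdot x_l)\,[a(x_l)]=0. \tag{5}$$

*Randomness that preserves $\mu$.* Among the records not used in $v$, fix one spare record and $k$ disjoint pairs, with equal labels within each pair.

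For a given feature, let $u$ be the difference of the indicator vectors of its first two categories. Call the feature *useful* for a pair if the pair takes these two categories in some order, $v\cdot u\ne0$, and $\mu\cdot u\ne0$.

This event has probability at least $\gamma^5$. Indeed, we can prescribe the values of the pair and of the records in $v$, after which one of two values of the spare record makes $\mu\cdot u$ nonzero. The events are independent across features. By Chernoff's bound, every pair has at least $\gamma^5d_0/2$ useful features, except with probability $ke^{-\gamma^5d_0/8}\le2^{-k}$.

Assume this, and condition on everything except the order of the two values in each useful feature of each pair. Changing these orders affects neither $\mu$, nor $v$, nor usefulness. The orders are conditionally independent, and each outcome has probability at least $\gamma^2$.

We use the Kolmogorov–Rogozin inequality [7]: a sum of $m$ independent integer variables, each with largest atom at most $1-\eta$, has largest atom $O((\eta m)^{-1/2})$. For each paired record $x$, it shows that $a(x)$ and $v\cdot x$ each take any given value with probability $O_\gamma(d_0^{-1/2})$.

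*Cancellation is unlikely.* Equation (5) requires the contributions of the $k$ pairs to add up to a fixed combination $\Xi$ of symbols. We may assume that $\Xi$ involves at most $2k$ symbols, since otherwise this is impossible.

Reveal the pairs in turn. Call an absolute score *old* if it is zero, occurs in $\Xi$, or belongs to an earlier pair. There are at most $4k+1$ old values. Call a pair $(x,x')$ *bad* if one of its absolute scores is old or its contribution is zero.

The sums $\bar a=a(x)+a(x')$ and $\bar v=v\cdot(x+x')$ are fixed by the conditioning. If neither score is old, a zero contribution requires $v\cdot x=0$, or $a(x)=\bar a/2$, or $v\cdot x=\bar v/2$. So, given the earlier pairs, each pair is bad with probability $O_\gamma(k/\sqrt{d_0})$. This is at most $1/64$ when $C_\gamma$ is large.

A pair that is not bad contributes a nonzero multiple of a new symbol. For (5) to hold, a later pair must contain that symbol, and is therefore bad. Each pair contains at most two symbols, so at least $k/3$ pairs must be bad. This has probability at most $2^k\,64^{-k/3}=2^{-k}$.

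A union bound over $v$ gives total failure probability at most $2n^22^{-k}\le\delta$. ∎
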